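# Approximating stochastic gradient descent with diffusions: a short proof via the gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ankirchner and Perko showed that stochastic gradient descent with a learning rate schedule has a diffusion approximation of weak order 2. They also computed the leading error terms of two approximations of order 1. We give one short proof of all three results under the original assumptions. From the deterministic gradient flow we build a function whose expectation is constant up to $\mathcal O(h^2)$, both along the iterates and along the diffusion. For the iterates this follows from Taylor's formula, and for the diffusion from Itô's formula. No Itô–Taylor expansion, stochastic flow or regularity theory for the Kolmogorov equation is needed.

**Keywords.** Stochastic gradient descent; stochastic modified equation; weak approximation; learning rate schedules; perturbed test function.

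## Introduction

Let $\gamma(0),\gamma(1),\dots$ be i.i.d. samples and let $f_r$ be the loss belonging to the sample $r$. Stochastic gradient descent (SGD) with maximal learning rate $h$ and schedule $u$ is the recursion

$$\chi^h_{n+1}=\chi^h_n-hu_{nh}\nabla f_{\gamma(n)}(\chi^h_n),\qquad n\in\mathbb N_0. \tag{0.1}$$

Ankirchner and Perko [1] compare $\chi^h$ with three continuous-time processes. For the gradient flow and for a first diffusion they identify the term of order $h$ in the weak error. Their main theorem, [1, Theorem 1.4], states that a drift correction involving $\dot u$ reduces the weak error of the diffusion to $\mathcal O(h^2)$. In this note we reprove all three theorems.

The usual proof of such a result compares one step of SGD with one step of the diffusion $X^h$. It then propagates the local errors with the function $x\mapsto\mathbb Eg(X^h_t(x))$, which solves a possibly degenerate Kolmogorov equation. The hard part is to bound several derivatives of this function uniformly in $h$.

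We avoid this part altogether. The space-time generator of $X^h$ has the form $A+hL$, where $A$ is differentiation along the gradient flow. The equations

$$Ay=0,\qquad Az=-Ly,$$

with terminal values $g$ and $0$, are solved explicitly by following that flow. The function $v=y+hz$ then satisfies

$$(A+hL)v=h^2Lz. \tag{0.2}$$

From (0.2) we deduce that $\mathbb Eg(\chi^h_n)$ and $\mathbb Eg(X^h_{nh})$ are both within $\mathcal O(h^2)$ of the same number $v_0(x)$. The leading error terms of the first order approximations can be read off from $z$.

For constant learning rates the second order approximation is due to Li, Tai and E [10, 11], who follow the route described above. The proof in [1] extends it to schedules. It uses derivatives of stochastic flows (Proposition 2.3 and Theorem 6.2 there), Itô–Taylor expansions (Lemma 5.1 and Theorem 6.3) and a moment matching argument (Propositions 2.6 and 2.7). The first order results in [1] also require a second application of the error expansion and a study of how the Kolmogorov solution depends on $h$ (Lemmas 3.2 and 4.4–4.7). None of these steps occurs below. Further developments of [1] can be found in [2] and [13].

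The shortest earlier proof that we know is the semigroup argument of Hu, Li, Li and Liu [8, Theorem 1]; see also [5]. It treats constant learning rates and losses that are bounded in $C^7$, and it takes a $C^6$ bound for the Kolmogorov solution as known. Under the assumptions of [1] no such bound is available. The corrected drift is in general only locally Lipschitz, as Bréhier, Dambrine and En-Nebbazi point out in a related setting [3, Remark 2.1]. In the appendix we show that already the first derivative of the Kolmogorov solution can grow exponentially in $x$.

The work closest to our argument is by Feng, Gao, Li, Liu and Lu [4]. For a constant learning rate, $v$ is their truncated series $u_0+\eta u_1$, and (0.2) is contained in their Corollary 1. Their Theorem 2 shows that this series approximates SGD to second order, uniformly in time, near a minimum at which the losses are strongly convex. Proposition 3.2 below is a finite-horizon counterpart, with a schedule and without convexity. In [4] the series serves as a substitute for the diffusion, and the diffusion approximation itself is quoted from [5].

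Finally, adding a corrector to a test function is the perturbed test function method (see Kushner [9]). Small noise expansions along a deterministic flow are classical (see Fleming [6]), as are expansions of the weak error in the step size (see Talay and Tubaro [14]). We claim none of these devices as new. Our contribution is to use one corrected test function for both processes, which yields the three theorems of [1] with only a moment bound on the diffusion.

## 1 Main results

Fix $d\in\mathbb N$ and an arbitrary horizon $T>0$. The symbols $\nabla$ and $\nabla^2$ refer to the space variable $x\in\mathbb R^d$. For a vector field, $\nabla$ denotes the Jacobian.

Let $I$ be a product of compact intervals. We write $f\in G^\infty(I\times\mathbb R^d)$ if $f$ is smooth and if $f$ and each of its partial derivatives, in all variables, is bounded in absolute value by $C(1+|x|)^\kappa$. Here $C$ and $\kappa$ may depend on the derivative. The class $G^\infty(\mathbb R^d)$ is defined likewise, and vector or matrix valued functions are treated componentwise.

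Throughout, $R=\mathcal O(h^k)$ means that

$$|R|\le C(1+|x|)^\kappa h^k,$$

with $C$ and $\kappa$ independent of $h\in(0,1)$, of $x$, and of all time variables and step indices.

Let $(\gamma(n))_{n\in\mathbb N_0}$ be i.i.d. with values in a measurable space $\Gamma$, and let $H:\Gamma\times\mathbb R^d\to\mathbb R^d$ be measurable. As in [1], we study the following generalization of (0.1):

$$\chi^h_{n+1}=\chi^h_n+hu_{nh}H_{\gamma(n)}(\chi^h_n),\qquad \chi^h_0=x. \tag{1.1}$$

Denote the mean of $H_{\gamma(0)}(x)$ by $\bar H(x)$ and its covariance matrix by $\Sigma(x)$.

**Assumption (A1)** *The schedule $u:[0,T]\to[0,1]$ is smooth.*

**Assumption (A2)** *There is a constant $K$ with $|H_r(x)|\le K(1+|x|)$ for all $r$ and $x$.*

**Assumption (A3)** *Both $\bar H$ and $\sqrt\Sigma$ are smooth, and each of their partial derivatives of order at least one is bounded.*

These are the assumptions of [1], except that $u$ need not be monotone. They are in force from now on, and we fix a test function $g\in G^\infty(\mathbb R^d)$. Set

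$$b_t=u_t\bar H,\qquad c_t=-\tfrac12\big(\partial_tb_t+\nabla b_t\,b_t\big)=-\tfrac12\big(\dot u_t\bar H+u_t^2\,\nabla\bar H\,\bar H\big). \tag{1.2}$$

### The ODE approximation

For $s,t\in[0,T]$ let $F_{t,s}$ be the (generalized) gradient flow, defined by

$$\partial_sF_{t,s}(x)=b_s(F_{t,s}(x)),\qquad F_{t,t}(x)=x.$$

Put $X_t=F_{0,t}(x)$, $y_t=g\circ F_{t,T}$ and

$$\varphi_t=\tfrac12u_t^2\operatorname{tr}[\nabla^2y_t\,\bar H\bar H^\top]+u_t\,\partial_t\nabla y_t\cdot\bar H+\tfrac12\partial_t^2y_t. \tag{1.3}$$

**Theorem 1.1** ([1, Theorem 1.2]). *For $h\in(0,1)$ with $T/h\in\mathbb N$,*

$$\mathbb Eg(\chi^h_{T/h})-g(X_T)=h\int_0^T\Big(\varphi_t+\tfrac12u_t^2\operatorname{tr}[\nabla^2y_t\,\Sigma]\Big)(X_t)\,dt+\mathcal O(h^2).$$

### The two SDE approximations

Let $W$ be a $d$-dimensional Brownian motion. For $\theta\in\{0,1\}$ consider

$$dX^h_t=(b_t+\theta hc_t)(X^h_t)\,dt+u_t\sqrt{h\Sigma(X^h_t)}\,dW_t,\qquad X^h_0=x. \tag{1.4}$$

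The cases $\theta=0$ and $\theta=1$ are equations (1.9) and (1.11) of [1]. The functions $b$, $c$ and $u\sqrt\Sigma$ are locally Lipschitz and of linear growth in $x$, uniformly in $t$. For $c$ the growth bound holds because $\nabla\bar H$ is bounded. An SDE with such coefficients has a unique strong solution on $[0,T]$ (see [12, Section 2.3]).

**Theorem 1.2** ([1, Theorem 1.3]). *Let $X^h$ solve (1.4) with $\theta=0$. For $h\in(0,1)$ with $T/h\in\mathbb N$,*

$$\mathbb Eg(\chi^h_{T/h})-\mathbb Eg(X^h_T)=h\int_0^T\varphi_t(X_t)\,dt+\mathcal O(h^2).$$

**Theorem 1.3** (Main theorem, [1, Theorem 1.4]). *Let $X^h$ solve (1.4) with $\theta=1$. For $h\in(0,1)$,*

$$\max_{0\le n\le\lfloor T/h\rfloor}\big|\mathbb Eg(\chi^h_n)-\mathbb Eg(X^h_{nh})\big|=\mathcal O(h^2).$$

The proofs use Taylor's formula, Itô's formula and Gronwall's inequality. We also use the textbook fact that a smooth, globally Lipschitz vector field has a flow that is smooth on $\mathbb R\times\mathbb R^d$ (see [7, Chapter V]).

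## 2 Moment estimates and the corrected test function

For smooth functions $f$ of $(t,x)$ define

$$Af=\partial_tf+b\cdot\nabla f,\qquad L_\theta f=\theta\,c\cdot\nabla f+\tfrac12u^2\operatorname{tr}[\nabla^2f\,\Sigma].$$

The coefficients of these operators belong to $G^\infty([0,T]\times\mathbb R^d)$ and do not depend on $h$. Itô's formula for (1.4) reads

$$df_t(X^h_t)=\big((A+hL_\theta)f\big)_t(X^h_t)\,dt+\sqrt h\,u_t\big(\nabla f_t^\top\sqrt\Sigma\big)(X^h_t)\,dW_t. \tag{2.1}$$

### 2.1 Moments

**Lemma 2.1.**

(i) *If $nh\le T$, then $1+|\chi^h_n|\le e^{KT}(1+|x|)$.*

(ii) *For every $p\in\mathbb N$ there is a constant $C_p\ge0$ such that, for all $t\in[0,T]$, $h\in(0,1)$ and $\theta\in\{0,1\}$,*

$$\mathbb E(1+|X^h_t|^2)^p\le e^{C_pT}(1+|x|^2)^p.$$

*Proof.* (i) By (A1) and (A2) we have $1+|\chi^h_{k+1}|\le(1+Kh)(1+|\chi^h_k|)$. Iterating gives the claim.

(ii) Let $V(x)=(1+|x|^2)^p$. Both $(1+|x|)|\nabla V|$ and $(1+|x|)^2|\nabla^2V|$ are bounded by a multiple of $V$. The linear growth of $b$, $c$ and $\sqrt\Sigma$ therefore gives $(A+hL_\theta)V\le C_pV$, with $C_p$ independent of $h$. By (2.1), $e^{-C_pt}V(X^h_t)$ is a nonnegative local supermartingale. By Fatou's lemma its expectation is at most $V(x)$. □

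### 2.2 The gradient flow

**Lemma 2.2.** *The map $(t,s,x)\mapsto F_{t,s}(x)$ belongs to $G^\infty([0,T]^2\times\mathbb R^d)$.*

*Proof.* Let $\psi$ be the flow of the vector field $\bar H$ and let $U(t)=\int_0^tu_s\,ds$. Then $F_{t,s}=\psi_{U(s)-U(t)}$, so it suffices to show that $\psi\in G^\infty([-T,T]\times\mathbb R^d)$.

Gronwall's inequality gives $1+|\psi_r(x)|\le e^{KT}(1+|x|)$ for $|r|\le T$. A space derivative $J=\partial_\alpha\psi$ of order $m\ge1$ satisfies

$$\partial_rJ=\nabla\bar H(\psi)J+R_\alpha,\qquad |J_0|\le1.$$

Here $R_\alpha=0$ if $m=1$. For $m\geq 2$, the term $R_\alpha$ is a polynomial in derivatives of $\bar H$, evaluated at $\psi$, and in space derivatives of $\psi$ of order less than $m$. Since $\nabla\bar H$ is bounded, Gronwall's inequality and induction on $m$ show that $J$ has polynomial growth, uniformly in $|r|\le T$.

Finally, $\partial_r^k\psi=B_k\circ\psi$, where $B_1=\bar H$ and $B_{k+1}=\nabla B_k\,\bar H$ belong to $G^\infty(\mathbb R^d)$. The chain rule now bounds all mixed derivatives. □

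From now on we allow any terminal time $\tau\in[0,T]$, which we suppress in the notation. Define

$$y_t(x)=g(F_{t,\tau}(x)),\qquad z^\theta_t(x)=\int_t^\tau(L_\theta y)_s(F_{t,s}(x))\,ds,\qquad v^\theta=y+hz^\theta. \tag{2.2}$$

For $\tau=T$, the function $y$ is the one in (1.3).

**Lemma 2.3.** *As functions of $(\tau,t,x)$, both $y$ and $z^\theta$ belong to $G^\infty([0,T]^2\times\mathbb R^d)$. They satisfy $Ay=0$ and $Az^\theta=-L_\theta y$. Consequently,*

$$v^\theta_\tau=g,\qquad (A+hL_\theta)v^\theta=h^2L_\theta z^\theta,\qquad A^2v^\theta=-hAL_\theta y. \tag{2.3}$$

*Proof.* The class $G^\infty$ is stable under sums, products and differentiation. By the chain rule it is stable under substituting a $G^\infty$ map for the space variable. By the Leibniz rule it is stable under integrating one time variable between two others. Hence the first claim follows from Lemma 2.2.

The flow property $F_{s,r}\circ F_{t,s}=F_{t,r}$ gives

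$$y_s(F_{t,s}(x))=g(F_{t,\tau}(x)),\qquad z^\theta_s(F_{t,s}(x))=\int_s^\tau(L_\theta y)_r(F_{t,r}(x))\,dr.$$

Differentiating in $s$ at $s=t$ yields $Ay=0$ and $Az^\theta=-L_\theta y$. Thus $Av^\theta=-hL_\theta y$, which implies the last two identities in (2.3). The first is immediate from (2.2). □

In particular, every derivative of $v^\theta$ in $(t,x)$ has a polynomial bound that is uniform in $\tau$, $t$ and $h$.

## 3 Proof of the ODE approximation

Applying $A$ twice to a smooth function $f$ gives

$$A^2f=\partial_t^2f+2\,b\cdot\partial_t\nabla f+\operatorname{tr}[\nabla^2f\,bb^\top]+(\partial_tb+\nabla b\,b)\cdot\nabla f.$$

By (1.2) this is equivalent to

$$\tfrac12\partial_t^2f+b\cdot\partial_t\nabla f+\tfrac12\operatorname{tr}[\nabla^2f\,bb^\top]=\tfrac12A^2f+c\cdot\nabla f. \tag{3.1}$$

This identity is the source of the drift correction $c$, and hence of the term $\dot u$.

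**Lemma 3.1.** *Let $f\in G^\infty([0,T]\times\mathbb R^d)$ and $0\le t\le T-h$. Then*

$$\mathbb Ef_{t+h}\big(x+hu_tH_{\gamma(0)}(x)\big)-f_t(x)=\Big(h(A+hL_1)f+\tfrac12h^2A^2f\Big)_t(x)+\mathcal O(h^3). \tag{3.2}$$

*The constants in the remainder depend on $f$ only through a polynomial bound on its third order derivatives in $(t,x)$.*

*Proof.* Put $\xi=u_tH_{\gamma(0)}(x)$. Taylor's formula for $s\mapsto f_{t+s}(x+s\xi)$ on $[0,h]$ gives

$$\begin{aligned}f_{t+h}(x+h\xi)-f_t(x)={}&h\,(\partial_tf+\xi\cdot\nabla f)\\&+h^2\Big(\tfrac12\partial_t^2f+\xi\cdot\partial_t\nabla f+\tfrac12\operatorname{tr}[\nabla^2f\,\xi\xi^\top]\Big)+R,\end{aligned}$$

with all derivatives evaluated at $(t,x)$. If the third order derivatives of $f$ grow at most with exponent $\kappa$, then

$$|R|\le Ch^3(1+|x|+|\xi|)^\kappa(1+|\xi|)^3.$$

Since $|\xi|\le K(1+|x|)$, we have $\mathbb E|R|=\mathcal O(h^3)$.

Now take expectations, using $\mathbb E\xi=b$ and $\mathbb E\xi\xi^\top=bb^\top+u^2\Sigma$. The coefficient of $h$ becomes $Af$. By (3.1), the coefficient of $h^2$ becomes

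$$\tfrac12A^2f+c\cdot\nabla f+\tfrac12u^2\operatorname{tr}[\nabla^2f\,\Sigma]=\tfrac12A^2f+L_1f.\qquad\square$$

**Proposition 3.2.** *Let $\tau=nh\le T$. Then*

$$\mathbb Eg(\chi^h_n)=y_0(x)+hz^1_0(x)+\mathcal O(h^2).$$

*Proof.* Apply Lemma 3.1 to $f=v^1$. By (2.3), the right-hand side of (3.2) equals

$$h^3\big(L_1z^1-\tfrac12AL_1y\big)_t(x)+\mathcal O(h^3).$$

By Lemma 2.3 this is $\mathcal O(h^3)$, uniformly in $\tau$. Since $\gamma(k)$ is independent of $\chi^h_k$, we may condition on $\chi^h_k$ to obtain, for $0\le k<n$,

$$\big|\mathbb Ev^1_{(k+1)h}(\chi^h_{k+1})-\mathbb Ev^1_{kh}(\chi^h_k)\big|\le Ch^3\,\mathbb E(1+|\chi^h_k|)^\kappa=\mathcal O(h^3).$$

The last step uses Lemma 2.1(i). These $n\le T/h$ differences add up to $\mathbb Eg(\chi^h_n)-v^1_0(x)$, because $v^1_\tau=g$. □

*Proof of Theorem 1.1.* Take $\tau=T$. For $f=y$, the left-hand side of (3.1) is $\varphi$. Since $Ay=0$, we get

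$$\varphi=c\cdot\nabla y=L_1y-L_0y. \tag{3.3}$$

Therefore

$$z^1_0(x)=\int_0^T(L_1y)_t(X_t)\,dt=\int_0^T\Big(\varphi_t+\tfrac12u_t^2\operatorname{tr}[\nabla^2y_t\,\Sigma]\Big)(X_t)\,dt.$$

As $y_0(x)=g(X_T)$, the claim is Proposition 3.2 with $n=T/h$. □

## 4 Proof of the SDE approximations

**Proposition 4.1.** *Let $\theta\in\{0,1\}$ and $\tau\in[0,T]$, and let $X^h$ solve (1.4). Then*

$$\mathbb Eg(X^h_\tau)=y_0(x)+hz^\theta_0(x)+\mathcal O(h^2).$$

*Proof.* Apply (2.1) to $f=v^\theta$ on $[0,\tau]$. The function $(\nabla v^\theta)^\top\sqrt\Sigma$ has polynomial growth. By Lemma 2.1(ii), the stochastic integral is thus a square integrable martingale and has mean zero. With (2.3) we obtain the exact formula

$$\mathbb Eg(X^h_\tau)=v^\theta_0(x)+h^2\int_0^\tau\mathbb E\,(L_\theta z^\theta)_t(X^h_t)\,dt.$$

The integral is $\mathcal O(1)$ by Lemmas 2.3 and 2.1(ii). □

*Proof of Theorem 1.2.* Take $\tau=T$ and subtract Proposition 4.1, with $\theta=0$, from Proposition 3.2. By (2.2) and (3.3),

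$$\mathbb Eg(\chi^h_{T/h})-\mathbb Eg(X^h_T)=h\big(z^1_0(x)-z^0_0(x)\big)+\mathcal O(h^2)=h\int_0^T\varphi_t(X_t)\,dt+\mathcal O(h^2).\qquad\square$$

*Proof of the Main Theorem 1.3.* Let $0\le n\le\lfloor T/h\rfloor$, and take $\tau=nh$ and $\theta=1$. By Propositions 3.2 and 4.1, both $\mathbb Eg(\chi^h_n)$ and $\mathbb Eg(X^h_{nh})$ equal

$$y_0(x)+hz^1_0(x)+\mathcal O(h^2),$$

with constants that do not depend on $n$. □

**Remark 4.2.** The proofs never differentiate $\sqrt\Sigma$, and its linear growth already follows from (A2), since $\operatorname{tr}\Sigma(x)\le K^2(1+|x|)^2$. Hence (A3) can be replaced by the requirement that $\bar H$ is Lipschitz and $\bar H,\Sigma\in G^\infty(\mathbb R^d)$. The results then hold for every weak solution of (1.4). ◇

**Remark 4.3.** The constants depend on $u$ only through bounds on finitely many of its derivatives. So $u$ may depend on $h$, as in [1, Remark 1.5], provided these bounds are uniform in $h$. Moreover, all error bounds are polynomial in $x$. They can therefore be integrated over an independent random initial value with sufficiently many finite moments. ◇

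## 5 Appendix

The following example is not used in the proofs. It shows that under (A1)–(A3), with $\theta=1$, the derivatives of $x\mapsto\mathbb Eg(X^h_T(x))$ need not have polynomial growth. Arguments that rely on such growth, including the use of [1, Proposition 2.3] in the proof of [1, Theorem 1.4], thus need a further hypothesis or a further step, such as a truncation of the coefficients.

Let $d=4$, $u\equiv1$, $g(x)=x_4$ and, for all $r\in\Gamma$,

$$H_r(x)=\bar H(x)=(0,\ x_1,\ -\sin x_2,\ \cos x_2\sin x_3\sin x_4)^\top.$$

Then $\Sigma=0$ and (A1)–(A3) hold. Fix $h\in(0,1)$. Equation (1.4) with $\theta=1$ is the ODE

$$\begin{aligned}&\dot x_1=0,\qquad \dot x_2=x_1,\qquad \dot x_3=-\sin x_2+\tfrac h2x_1\cos x_2,\\&\dot x_4=\big(\tfrac h2x_1\sin x_2\sin x_3+\beta(x)\big)\sin x_4,\end{aligned}$$

where

$$\beta(x)=\cos x_2\sin x_3+\tfrac h2\big(\sin x_2\cos x_2\cos x_3-\cos^2x_2\sin^2x_3\cos x_4\big).$$

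Note that $|\beta|\le2$. For $\lambda>0$, the solution starting at $(\lambda,0,0,0)$ is $(\lambda,\lambda t,q_t,0)$, with

$$q_t=\tfrac h2\sin\lambda t+\frac{\cos\lambda t-1}{\lambda}.$$

Let $J(\lambda)$ be the derivative of $x\mapsto g(X^h_T(x))$ with respect to $x_4$ at this starting point. The first three equations do not involve $x_4$, so the variational equation is scalar and gives

$$\begin{aligned}\log J(\lambda)&=\int_0^T\Big(\tfrac{h\lambda}2\sin(\lambda t)\sin q_t+\beta(\lambda,\lambda t,q_t,0)\Big)dt\\&\ge\frac{h\lambda}2\int_0^T\sin(\lambda t)\,\sin\big(\tfrac h2\sin\lambda t\big)\,dt-3T.\end{aligned}$$

The function $s\mapsto\sin s\,\sin(\frac h2\sin s)$ is continuous, periodic, nonnegative and not identically zero. Hence the last integral has a positive limit as $\lambda\to\infty$, and $J(\lambda)$ grows exponentially in $\lambda$.
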